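# A consensus threshold for the public goods game on random hypergraphs with groups of different sizes

Claude

*Autonomous unpublished manuscript*

### Abstract

**Imitation is expected to end in consensus. For the public goods game on random hypergraphs, mean-field theory predicts that, away from one critical point, a single strategy takes over $N$ players in a time of order $\ln N$. However, when groups differ in size, a player with an unusual mix of groups may have nobody worth imitating. Here, we ask how many groups are needed for the prediction to hold. We consider players who copy the best-paid member of a group with probability proportional to the payoff gap, on random hypergraphs of mean hyperdegree $c\ln N$, with $c>1$ and $N\to\infty$. First, we prove that the prediction holds for $c>1/I$ and fails for $c<1/I$, where $I\le1$ is explicit and equals one on uniform hypergraphs. Secondly, we show that below this threshold, one degenerate case aside, $N^{1-cI+o(1)}$ players keep the losing strategy. Finally, we prove that these holdouts last forever if they are cooperators. If they are defectors, and cooperating pays in groups of every size, they last a time $N^{(\kappa+o(1))\ln\ln N}$ with an explicit $\kappa$.**

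## Introduction

People cooperate in groups of many sizes, and what they earn depends on which groups they belong to. Alvarez-Rodriguez et al. [1] modelled this by placing a public goods game on each hyperlink of a hypergraph, with a synergy factor that depends on the order of the hyperlink. Their replicator approximation predicts full defection below a critical point and full cooperation above it, reached in a time proportional to $\ln N$. They tested it on random hypergraphs with a few times the number of hyperlinks needed for connectivity. This raises a question: is connectivity enough for consensus, and if not, how many hyperlinks are needed?

Later theory for games on hypergraphs has relied mainly on closure approximations [2, 3] or on weak selection [4]. Mixing orders is known to produce new mean-field phases when benefits are nonlinear [5]. These approaches do not follow the last few players of a losing strategy under strong selection.

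Three other lines of work are closer to the mechanism studied here. Players who never change strategy were identified for pairwise games on networks in [6]. Rare regions are known to slow down spreading processes on networks [7], with rigorous results for the contact process [8]. Closest of all, Amaral and de Oliveira [9] observed slow extinction numerically in a lattice game with randomly perturbed payoffs. To our knowledge, neither a consensus threshold nor rigorous asymptotics for the consensus time were known for the model of [1].

We answer the question for that model, with linear benefits and no added disorder. Connectivity is enough when all groups have the same size. With mixed sizes there is a second threshold, which can lie far above the first. We locate it, count the players who resist below it, and study how long they resist. They form a vanishing fraction of the population, so the critical point of [1] correctly identifies the majority strategy. It need not identify the final state.

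## Results

### Game Implementation

Fix a finite set of orders $g\ge2$, weights $p^g>0$ summing to one, and reduced synergy factors $r_g=R(g)/g>0$. Fix $c>1$ and put $\langle k\rangle=c\ln N$, which is $c$ times the connectivity threshold. Each set of $g$ nodes is a hyperlink independently with probability $p^g\langle k\rangle/\binom{N-1}{g-1}$. Node $i$ belongs to $k_i^g$ hyperlinks of order $g$, and to $k_i$ in total. Its payoff is

$$\pi_i=\frac1{k_i}\sum_{l\ni i}r_{|l|}\,\#\{\text{cooperators in }l\}-\mathbf 1\{i\text{ cooperates}\}.$$

We use the hypergraph implementation of [1] in continuous time. Initial strategies are independent fair coin tosses. At rate one, node $i$ picks one of its hyperlinks $l$ uniformly. It adopts the strategy of the best-paid member of $l$ with probability $(\max_{j\in l}\pi_j-\pi_i)/\Delta$. Here $\Delta$ is a constant bounding the payoff difference between opposite strategies, and ties are broken by any fixed rule.

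Let $\bar r=\sum_gp^gr_g$. The critical point of [1] is $\bar r=1$, and **we assume throughout that $c>1$ and $\bar r\ne1$**. Put $d=|1-\bar r|$ and $Q=d/\Delta$.

The predicted winner is defection if $\bar r<1$ and cooperation if $\bar r>1$. Its players are *conformists*, and the others are *dissenters*. We write $S_t$ for the set of dissenters at time $t$, and $T$ for the first time at which it is empty. All parameters are fixed as $N\to\infty$. Asymptotic statements hold in probability, over both the hypergraph and the dynamics, and "whp" means with probability tending to one.

**Proposition 1.** *On bounded time intervals, $|S_t|/N$ converges uniformly to the solution of*

$$\dot x=-Qx\Big(1-\sum_gp^gx^{g-1}\Big),\qquad x(0)=\tfrac12. \tag{1}$$

Equation (1) is the replicator equation only when all groups are pairs, because one conformist in a group suffices to attract a dissenter. Departures of this kind are familiar when several players are sampled [10]. The two equations have the same decay rate near $x=0$.

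### Uniform Hypergraphs

With a single order, the relaxation time predicted in [1] is asymptotically exact.

**Theorem 1.** *On uniform random hypergraphs, $T=(1+o(1))\ln N/Q$.*

This is a special case of the next theorem.

### Order-Heterogeneous Hypergraphs

Consider one game of order $g$ in which all the partners of a player conform. The player earns $u(g)$ by dissenting and $w(g)$ by conforming:

| | $u(g)$ | $w(g)$ |
|---|---|---|
| $\bar r<1$ | $r_g-1$ | $0$ |
| $\bar r>1$ | $(g-1)r_g$ | $gr_g-1$ |

Let $u$ and $w$ be the averages of these payoffs with weights $p^g$, so that $w-u=d$. The advantage of a lone dissenter over an average conformist is $a_g=u(g)-w$. It is negative on average, but may be positive for some orders. For $z\ge0$ and $s>0$, define

$$I(z)=1-\inf_{\theta\ge0}\sum_gp^ge^{\theta(a_g+z)},\qquad I=I(0),\qquad \phi(s)=\max_{0\le z\le d}\Big[1-cI(z)-\frac{sz}\Delta\Big].$$

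We have $0<I\le1$, and $I=1$ exactly when all the $a_g$ are negative.

The *holdout phase* is the region where $cI<1$ and $\max_ga_g>0$. Since $cI<1$ already forces $\max_ga_g\ge0$, the second condition removes only a boundary case.

**Theorem 2.**

*(a) At time $t=s\ln N$, we have $|S_t|=N^{\phi(s)+o(1)}$ if $\phi(s)>0$, and $S_t=\emptyset$ whp if $\phi(s)<0$.*

*(b) If $cI<1$, then $T/\ln N\to\infty$. If $cI>1$, then*

$$T=(\tau+o(1))\ln N,\qquad \tau=\Delta\sup_{0<z\le d}\frac{1-cI(z)}z<\infty.$$

*(c) In the holdout phase, $|S_t|=N^{1-cI+o(1)}$ for every deterministic $t=t(N)$ with $t/\ln N\to\infty$ and $t=N^{o(\ln\ln N)}$.*

The threshold for fast consensus is therefore

$$\langle k\rangle^*=\frac{\ln N}{I}.$$

Rare players matter even above it. If the $a_g$ are not all equal, then $I(z)=O((d-z)^2)$ as $z\uparrow d$, so $\tau$ is strictly larger than the mean-field value $1/Q$.

### Lifetime of the holdouts

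The two strategies behave differently at longer times. A cooperator who is imitated becomes richer, whereas a defector who is imitated becomes poorer.

**Theorem 3.** *In the holdout phase with $\bar r<1$, whp $T=\infty$. The number of players who cooperate at all times is $N^{1-cI+o(1)}$, and $|S_t|=N^{1-cI+o(1)}$ uniformly in $t\ge(\ln N)^2$.*

A defector holdout gives way only after enough of its partners have copied it. If it has $y_g\ln N$ hyperlinks of order $g$, the number of partners needed to bring its payoff down to $w$ is, to leading order, $m(y)\ln N$, where

$$m(y)=\min\Big\{\sum_gv_g:\ 0\le v_g\le(g-1)y_g,\ \ \sum_gr_gv_g\ge\sum_ga_gy_g\Big\}.$$

Define

$$J(y)=\sum_g\Big(y_g\ln\frac{y_g}{cp^g}-y_g+cp^g\Big),\qquad \kappa=\max\{m(y):J(y)\le1\}.$$

The constraint $J(y)\le1$ describes the vectors $y$ that occur in the hypergraph.

**Theorem 4.** *In the holdout phase with $\bar r>1$, we have $\kappa>0$ and the following.*

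*(a) $T\ge N^{(\kappa-o(1))\ln\ln N}$.*

*(b) If $R(g)$ is not constant, then $T\le N^{O(\ln\ln N)}$.*

*(c) If $r_g>1$ for all $g$, then $T=N^{(\kappa+o(1))\ln\ln N}$.*

For the standard game, with $r_g=r>1$ for all $g$, Lagrange duality gives

$$\kappa=\inf_{\theta>0}\frac{1-c+c\sum_gp^ge^{\theta a_g}}{r\theta}.$$

### Pairs and groups of five

Take $p^2=p^5=1/2$, one of the mixtures simulated in [1].

First let $R(g)=\alpha g^2$, for which the critical point is $\alpha_c=2/7$. For $1/5<\alpha<2/7$ we have $a_5>0$ and hence $I<1/2$. At $c=2$, cooperation therefore survives forever throughout this interval, although full defection is predicted. For $\alpha=1/4$ we get $I=1-3\cdot2^{-5/3}\approx0.055$. Consensus then requires about $18$ times the hyperlinks needed for connectivity, and at $c=2$ about $N^{0.89}$ players never stop cooperating.

Next take the standard game with $r>1$. Now $a_2=1-5r/2$ and $a_5=1+r/2$, so

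$$I\le1-\min_{x\ge1}\tfrac12(x^{-5}+x)=1-\tfrac35\,5^{1/6}<0.216.$$

For $1<c\le4.6$, no fixed synergy factor, however large, brings full cooperation in polynomial time.

## Discussion

Differences in group size alone can prevent consensus. Below the threshold $\ln N/I$, the hypergraph contains players whose mix of groups makes the losing strategy look successful, and imitation treats them as models. Such players resist forever when they cooperate, and for a superpolynomial time when they defect. In particular, the lasting presence of both strategies does not imply that a system is at its critical point.

Our results are asymptotic. The error terms may decay slowly, and we make no quantitative claim for the size $N=1000$ simulated in [1]. The proofs also use the fact that a lower payoff is never copied, so they do not cover noisy updating.

We leave open the boundary cases $c=1$ and $\bar r=1$, the consensus time when $cI=1$, and the lifetime when $\max_ga_g=0$. For defector holdouts, we have not determined the constant in the exponent when some $r_g\le1$, and we give no upper bound when $R$ is constant.

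## Methods

**Notation:** Write $n=\ln N$, so that $N^{\kappa\ln\ln N}=n^{\kappa n}$. Two nodes are neighbours if they share a hyperlink. Let $u_i=\sum_gk_i^gu(g)/k_i$ and $w_i=\sum_gk_i^gw(g)/k_i$ be the two possible payoffs of $i$ when all its neighbours conform. Dissenting neighbours raise payoffs if $\bar r<1$ and lower them if $\bar r>1$.

Fix a small $\epsilon<\min(d,1)/10$. A node is *typical* if $|u_i-u|\le\epsilon$ and $|w_i-w|\le\epsilon$. The letter $C$ denotes constants that depend only on the model, whereas constants in $O(\cdot)$ may also depend on $\epsilon$. We let $N\to\infty$ first and $\epsilon\to0$ afterwards.

**Hyperdegree profiles:** The *profile* of $i$ is $y^i=(k_i^g/n)_g$. With $|y|=\sum_gy_g$, put $\rho(y)=(-a\cdot y)_+/(\Delta|y|)$ and $\rho(0)=0$. Then

$$\rho_i:=\rho(y^i)=(w-u_i)_+/\Delta.$$

The $k_i^g$ are independent binomial variables for fixed $i$. Stirling's formula gives, uniformly over bounded $y$ with $ny$ integral,

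$$\mathbb P(y^i=y)=N^{-J(y)+o(1)}. \tag{2}$$

There are only $n^{O(1)}$ such $y$.

For a vector $b$, the minimum of $J(y)-\theta\, b\cdot y$ is $c(1-\sum_gp^ge^{\theta b_g})$, attained at $y_g=cp^ge^{\theta b_g}$. Taking $b_g=a_g+z$ and the optimal $\theta$, possibly $\theta\to\infty$, yields

$$\min\{J(y):a\cdot y+z|y|\ge0\}=cI(z),\qquad \phi(s)=\sup_y\,[1-J(y)-s\rho(y)]. \tag{3}$$

The function $I(z)$ is nonincreasing and lower semicontinuous, hence right-continuous. It follows that the maximum defining $\phi$ is attained and that $\phi(s)\downarrow1-cI$ as $s\to\infty$. If $cI>1$, it also follows that $\tau<\infty$, with $\phi(s)>0$ for $s<\tau$ and $\phi(s)<0$ for $s>\tau$.

The set $\{J\le1\}$ is compact and convex, and it excludes $0$ because $J(0)=c$. The points with positive coordinates and $J<1$ are dense in it.

**Structure of the hypergraph:** The following properties are proved in the Appendix by standard random graph arguments.

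**Lemma 1.** *There are $\delta,D>0$, depending only on the model, such that each of the following holds whp.*

- **(H1)** *Every node satisfies $k_i\ge\delta n$ and $\sum_{l\ni i}|l|\le Dn$.*
- **(H2)** *In the node–hyperlink incidence graph, each ball of radius $4$ contains at most one cycle. Hence two nodes share at most two hyperlinks and $O(1)$ neighbours, and at most one neighbour of $i$ shares two hyperlinks with $i$.*
- **(H3)** *Join atypical nodes that are at most four neighbour steps apart. The resulting clusters have $O(1)$ nodes. Hence, by (H2), only $O(1)$ neighbours of any node $j$ are atypical or adjacent to an atypical node other than $j$.*
- **(H4)** *For fixed $\zeta>0$, let $\Gamma(S)$ be the set of nodes with at least $\zeta n/2$ neighbours in $S$. There are constants $\sigma,K>0$ such that $|\Gamma(S)|\le K|S|/n$ whenever $|S|\le\sigma N$.*
- **(H5)** *Let $k_i^{g,h}$ count the hyperlinks of order $g$ at $i$ with exactly $h$ other members in $S$. Uniformly in $S$, with $x=|S|/N$,*
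$$\sum_i\Big|k_i^{g,h}-cnp^g\tbinom{g-1}hx^h(1-x)^{g-1-h}\Big|=o(Nn).$$
- **(H6)** *For fixed $y$ with positive coordinates and $J(y)<1$, at least $N^{1-J(y)-o(1)}$ nodes have profile $y+o(1)$ and only typical neighbours.*
- **(H7)** *If $w(g)$ is not constant, no node has more than $\epsilon n$ neighbours $j$ whose values $w_j$ lie in one interval of length $3n^{-3/4}$.*

**Clocks and switching rates:** Let $q_i\le1$ be the rate at which $i$ switches strategy in the current configuration. We use the usual graphical construction. Each node has an independent rate-one Poisson clock, whose rings carry independent uniform marks in $[0,1]$. At a ring, a conformist switches if the mark is below $q_i$, and a dissenter switches if it is above $1-q_i$.

By (H1) and (H2), we can fix $\eta\in(0,\epsilon)$ with two properties. Any $3\eta n$ neighbours of a node lie in at most a fraction $\epsilon$ of its hyperlinks, and by dissenting they change its payoff by at most $\epsilon$. A node is *quiet* if at most $3\eta n$ of its neighbours dissent.

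**Lemma 2.** *Let $i$ be quiet, and suppose that $h\le\eta n$ of its neighbours are atypical or not quiet. If $i$ dissents, then*

$$|q_i-\rho_i|\le C\epsilon,\qquad q_i\ge\frac{w-u_i-3\epsilon}{2\Delta}.$$

*In particular, $q_i\ge\rho_0:=Q/4$ if $i$ is a typical dissenter. If $i$ is a typical conformist, it can switch only by copying one of those $h$ neighbours, so $q_i\le2h/(\delta n)$.*

*Proof.* In all but a fraction $2\epsilon$ of the hyperlinks of $i$, the other members are typical quiet conformists, with payoffs within $2\epsilon$ of $w$. If $i$ dissents, then $|\pi_i-u_i|\le\epsilon$, and the displayed bounds follow. For the last claim, a typical quiet dissenter earns at most $u+2\epsilon$, while a typical quiet conformist earns at least $w-2\epsilon>u+2\epsilon$. ∎

## Appendix

### Random Hypergraphs

We prove Lemma 1.

**(H1).** Chernoff's bound gives $\mathbb P(k_i\le\delta n)\le N^{-c+\delta\ln(ec/\delta)}$. This is $o(1/N)$ for small $\delta$ because $c>1$. The upper tail is $o(1/N)$ for large $D$.

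**(H2).** A ball with two cycles contains a connected subgraph of bounded size with $v$ nodes, $h$ hyperlinks and $v+h+1$ incidences. The expected number of hyperlinks containing $f\ge1$ given nodes is $O(nN^{1-f})$. The expected number of such subgraphs is therefore $O(n^h/N)$.

**(H3).** By Chernoff's bound there is $\gamma>0$ such that independent binomial counts with means $(cp^g+o(1))n$ violate typicality, even with tolerance $\epsilon/2$, with probability at most $N^{-\gamma}$.

A cluster with at least $h=\lceil2/\gamma\rceil$ nodes yields a tree of bounded size in the incidence graph with $h$ marked atypical nodes. The expected number of marked trees of that size is $Nn^{O(1)}$. Given such a tree, count at each marked node only the hyperlinks outside the tree that contain no other marked node. These counts are independent. Under (H1) and (H2), the omission changes $u_i$ and $w_i$ by $O(1/n)$. The failure probability is thus at most $N^{1-h\gamma}n^{O(1)}+o(1)=o(1)$.

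**(H4).** If a set $S$ of size $s\ge1$ violates the bound, choose $A\subset\Gamma(S)$ of size $\lceil Ks/n\rceil\le s$. Let $g_+$ be the largest order. At least $h=\zeta n|A|/(2g_+^2)$ hyperlinks contain a node of $A$ and a different node of $S$.

For fixed $A$ and $S$, the expected number of such hyperlinks is at most $C|A|sn/N$. By Chernoff's bound, the event has probability at most $(Cs/(\zeta N))^h$. For small $\sigma$ and large $K$, this is at most $(s/N)^{5s}$. There are at most $(eN/s)^{2s}\le(N/s)^{4s}$ choices of $A$ and $S$, and $\sum_{1\le s\le\sigma N}(s/N)^s\to0$.

**(H5).** For fixed $A$ and $S$, the sum $\sum_{i\in A}k_i^{g,h}$ is a sum of independent variables in $[0,g]$, one for each possible hyperlink. Its mean is $|A|$ times the stated value, up to $o(Nn)$. By Bernstein's inequality, it deviates from its mean by $Nn^{3/4}$ with probability $e^{-\Omega(N\sqrt n)}$. Take a union bound over the $4^N$ pairs. Then let $A$ be, in turn, the sets on which the difference in (H5) is positive and negative.

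**(H6).** Fix a set $V$ of $\lfloor N/n^2\rfloor$ nodes, and count only hyperlinks that meet $V$ in exactly one node. The resulting profiles are independent and satisfy (2). The number of them equal to $\lfloor ny\rfloor/n$ is therefore binomial with mean $N^{1-J(y)+o(1)}$.

Given that $i$ is such a node, it has a further hyperlink with probability $O(1/n)$. With probability $O(nN^{-\gamma})$, it has a neighbour whose hyperlinks avoiding $i$ violate typicality with tolerance $\epsilon/2$. By Markov's inequality, these exceptions are whp a vanishing fraction. Under (H1) and (H2), all the remaining nodes qualify.

**(H7).** Reveal the hyperlinks of $i$, and suppose it has at most $Dn$ neighbours. For each neighbour $j$, compute $\tilde w_j$ like $w_j$, using only the hyperlinks that contain neither $i$ nor another neighbour of $i$. These variables are independent. Under (H1) and (H2), $\tilde w_j-w_j=O(1/n)$.

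Since $w(g)$ is not constant, $\sqrt n(\tilde w_j-w)$ has a nondegenerate normal limit. So $\tilde w_j$ lies in a given interval of length $5n^{-3/4}$ with probability $o(1)$, uniformly in the interval. The probability that $\epsilon n$ of these variables do so is at most $2^{Dn}o(1)^{\epsilon n}=o(N^{-2})$. A union bound over $i$ and over a grid of $O(n)$ intervals finishes the proof. ∎

### Macroscopic Dynamics

We prove Proposition 1. Consider any configuration, with a fraction $x$ of dissenters. By (H5), all but $o(N)$ nodes have all their counts $k_i^{g,h}$ within $o(n)$ of the binomial values. Their payoffs are

$$x\sum_gp^g(g-1)r_g+(\bar r-1)\mathbf 1\{i\text{ cooperates}\}+o(1).$$

By (H1), hyperlinks that contain an exceptional node contribute $o(N)$ to the total switching rate. In every other hyperlink, no conformist switches. A dissenter who selects such a hyperlink switches with probability $Q+o(1)$ if it contains a conformist, and not otherwise.

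The drift of $|S_t|/N$ is therefore the right side of (1) plus $o(1)$, uniformly over configurations. The martingale part has variance at most $t/N$, so by Doob's inequality it is $o(1)$ throughout $[0,n]$. Gronwall's inequality proves the proposition. ∎

For small fixed $\sigma$, the solution of (1) is below $\sigma/8$ at some constant time $t_0$. The drift is negative on $[\sigma/4,\sigma/2]$, so crossing this band upwards would require a martingale increment of order one. Hence, whp,

$$|S_t|\le\sigma N/2\quad\text{for all }t\in[t_0,n]. \tag{4}$$

### Dynamics near Consensus

Equation (4) still allows dense pockets of dissenters. We show that all of them dissolve in a time $o(n)$.

**Lemma 3.** *There is a deterministic time $t_1=O(n/\ln n)$ at which, whp, every node has fewer than $\eta n$ dissenting neighbours.*

*Proof.* Choose a large constant $\ell$, and then a small $\zeta\in(0,\eta/4)$, so that $p_0=e^{-\rho_0\ell}+4\ell\zeta/\delta$ satisfies $2^{Dn}p_0^{\eta n/4}\le N^{-2}$. Take $\sigma$ and $K$ from (H4), and $t_0$ from (4). Starting at $t_0$, consider consecutive periods of length $\ell$, numbered $b=0,\dots,M$ with $M=\lceil2n/\ln n\rceil$. Let $t_1$ be the end of the last period.

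A node is *lucky* in period $b\ge1$ if it has a mark above $1-\rho_0$ in period $b-1$, and no mark below $2\zeta/\delta$ in periods $b-1$ and $b$. In a given period, nodes are unlucky independently, each with probability at most $p_0$. So whp every node has at most $\eta n/4$ unlucky neighbours in every period.

Let $B_b$ be the set of nodes that have at least $\eta n$ dissenting neighbours at some time in periods $b,\dots,M$. Consider a typical node $j\notin B_b\cup\Gamma(B_b)$. Throughout those periods, Lemma 2 applies to $j$ with $h\le\zeta n/2+O(1)\le\zeta n$. Consequently, $j$ conforms during the whole of any period after $b$ in which it is lucky. This implication holds for each realisation of the clocks, so it does not matter that $B_b$ depends on the future.

A node of $B_{b+1}$ must therefore have at least $3\eta n/4-O(1)$ neighbours in $B_b\cup\Gamma(B_b)$. Thus

$$B_{b+1}\subset\Gamma\big(B_b\cup\Gamma(B_b)\big). \tag{5}$$

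To bound $B_0$, cut $[t_0,t_1]$ into $O(n/\ln n)$ intervals of length at most $\sigma/4$. Whp each contains at most $\sigma N/2$ rings. By (4), at most $\sigma N$ nodes dissent at some time in any one interval. By (H4), that interval contributes $O(N/n)$ nodes to $B_0$. Hence $|B_0|=o(N)$.

Now (5) and (H4) give, inductively, $|B_{b+1}|\le2K|B_b|/n\le|B_b|/\sqrt n$. Since $n^{M/2}\ge N$, the set $B_M$ is empty. ∎

From now on we work on the events of Lemmas 1 and 3. Let $Y$ consist of the atypical nodes and their neighbours. Let $Z_i$ be the number of typical dissenting neighbours of $i$.

**Lemma 4.**

*(i) After $t_1$, typical nodes are always quiet. Typical dissenters switch at rate at least $\rho_0$. Typical conformists switch at rate $O(1/n)$, and only by copying an atypical node. Whp, for all $t\ge n^2$, we have $S_t\subset Y$ and each typical node has $O(1)$ dissenting neighbours.*

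*(ii) For fixed $\mu>\eta$, given the state at $t_1$, the probability that $Z_i$ reaches $\mu n$ during $[t_1,t]$ is at most $t\,n^{-(\mu-\eta-o(1))n}$. In particular, whp all nodes are quiet throughout $[t_1,t_2]$, where $t_2=n^{\eta n/2}$.*

*Proof.* (i) As long as $S_t\subset S_{t_1}\cup Y$, a typical node has at most $\eta n+O(1)$ dissenting neighbours by (H3), so it is quiet. A node outside $Y$ is typical and has only typical neighbours, so by Lemma 2 it cannot start to dissent. The inclusion therefore holds forever.

Lemma 2 with $h=O(1)$ now gives the rates. The expected number of dissenters outside $Y$ at time $n^2$ is at most $Ne^{-\rho_0(n^2-t_1)}=o(1)$. The last claim follows from (H3).

(ii) By (i), $Z_i$ increases by one at a rate bounded by some constant $A$, and decreases by one at rate at least $\rho_0Z_i$. Put $\lambda=\rho_0\eta n/A$. While $Z_i\ge\eta n$, the process $\lambda^{Z_i}$ is a supermartingale, because

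$$A(\lambda-1)-\rho_0\eta n(1-1/\lambda)=0.$$

Each excursion above $\eta n$ thus reaches $\mu n$ with probability at most $\lambda^{1-(\mu-\eta)n}$. The expected number of excursions that start before $t$ is at most $At$. This proves the bound. For the last claim, take $\mu=2\eta$, sum over the $N=e^n$ nodes, and use (H3). ∎

### Relaxation and the Consensus Threshold

We prove Theorem 2.

**Upper bounds.** Write $i\approx j$ if $i$ and $j$ are neighbours and at least one is atypical. Condition on the hypergraph and the state at $t_1$. Let $f_i(t)$ be the probability that $i$ dissents at time $t$ and that all nodes have been quiet since $t_1$. By Lemma 2, (H1) and (H2),

$$f_i'\le-(\rho_i-C\epsilon)f_i+\frac2{\delta n}\sum_{j\approx i}f_j.$$

Compare with the corresponding linear system on an interval $[t-\ell,t]\subset[t_1,t_2]$, using $f_i(t-\ell)\le1$. Duhamel's expansion gives

$$\sum_if_i(t)\le e^{C\epsilon\ell}\sum_{h\ge0}\frac1{h!}\Big(\frac{2\ell}{\delta n}\Big)^h\sum_{i_0\approx\dots\approx i_h}\ \max_{0\le b\le h}e^{-\rho_{i_b}\ell}.$$

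Of any two consecutive steps of such a walk, at least one ends at an atypical node. By (H1) and (H3), there are only $O(n)$ ways to take two steps from a given node. So at most $(h+1)(Dn)^2\,O(n)^{h/2}$ walks with $h$ steps pass through a given node.

Bound the maximum by a sum and take $\ell=(s+o(1))n$. We obtain, whp,

$$\sum_if_i(t)\le e^{C\epsilon\ell+O(\sqrt n)}\sum_ie^{-\rho_i\ell}\le N^{\phi(s)+Cs\epsilon+o(1)}, \tag{6}$$

where the last step uses (2), (3) and Markov's inequality. By Lemma 4(ii) and Markov's inequality again, the same bound holds whp for $|S_t|$.

For (a), apply (6) to $[t_1,sn]$ and let $\epsilon\to0$. For (c), apply it to $[t-sn,t]$, let $\epsilon\to0$, and then let $s\to\infty$.

**Lower bound in (a).** Suppose $\phi(s)>0$. By (3), choose $y$ with positive coordinates and $1-J(y)-s\rho(y)\ge\phi(s)-\epsilon>0$. Consider the nodes supplied by (H6). For each such node $i$, require that it dissents initially, has no ring before $t_1$, and has no mark above $1-\rho_i-C\epsilon$ during $[t_1,sn]$.

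These events are independent. Each has probability at least $N^{-s\rho(y)-Cs\epsilon-o(1)}$, because $t_1=o(n)$. For small $\epsilon$, whp at least $N^{\phi(s)-(1+Cs)\epsilon-o(1)}$ of them occur. By Lemmas 2 and 4(ii), whp all the corresponding nodes still dissent at time $sn$. This proves (a).

Part (b) follows from (a) and the properties of $\phi$ listed after (3). For a single order, $I(z)=1$ for $z<d$ and $I(d)=0$. So $\tau=1/Q$, which is Theorem 1.

**Lower bound in (c).** Since some $a_g$ is positive, the minimiser in (3) for $z=0$ has positive coordinates. Increasing a coordinate with $a_g>0$ slightly gives a point $y$ with $a\cdot y>0$ and with $J(y)<1$ arbitrarily close to $cI$. Take $\epsilon<a\cdot y/(4|y|)$.

Whp at least $N^{1-J(y)-o(1)}$ of the nodes supplied by (H6) dissent initially and have no ring before $t_1$. After $t_1$, their conformist neighbours earn at most $w+2\epsilon$, by Lemma 4(i). While such a node $i$ is quiet, it earns at least $u_i-\epsilon>w+2\epsilon$ and cannot switch. By Lemma 4(ii), whp all these nodes dissent until $t_2$. ∎

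### Cooperator Holdouts

We prove Theorem 3. When $\bar r<1$, a cooperator always earns at least $u_i$, whether or not it is quiet. The nodes just constructed therefore never switch, which gives the lower bounds.

For the upper bound, let $X=\{i:u_i>-4\epsilon\}$, and let $X'$ consist of $X$ and its neighbours. All nodes of $X$ are atypical. By (2), (3) and (H1), whp $|X'|\le N^{1-cI(4\epsilon)+o(1)}$.

A quiet cooperator outside $X$ has a negative payoff, so no defector copies it. While all nodes are quiet, it also switches at rate at least $\epsilon/(2\Delta)$, by Lemma 2. Hence, by Lemma 4(ii), whp $S_{n^2}\subset X'$.

Whenever $S_t\subset X'$, every node outside $X$ has $O(1)$ cooperating neighbours by (H3), and so it is quiet. No node outside $X'$ can then start to cooperate. Thus $S_t\subset X'$ for all $t\ge n^2$. The theorem follows because $I(4\epsilon)\to I$ as $\epsilon\to0$. ∎

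### Defector Holdouts

We prove Theorem 4. Here $w\ge2\bar r-1>0$, so the linear program defining $m$ is feasible. Its value is piecewise linear and continuous in $y$. The point $y$ used for Theorem 2(c) has $m(y)>0$, so $\kappa>0$. Note that a defector $j$ earns at most $u_j$ and a cooperator earns at most $w_j$.

**Lower bound.** Choose $y$ with positive coordinates, $J(y)<1$ and $m(y)\ge\kappa-\epsilon$. Whp some node $i$ supplied by (H6) defects throughout $[0,t_1]$. Its neighbours are typical, so it can switch only when $\pi_i<w+\epsilon$.

Let $v_gn$ count its defecting partners in hyperlinks of order $g$, with multiplicity. The condition $\pi_i<w+\epsilon$ reads

$$\sum_gr_gv_g>a\cdot y^i-\epsilon|y^i|.$$

Increasing $v$ by a total of at most $C\epsilon$ makes it feasible for $m(y^i)$. So, by (H2), switching requires $Z_i\ge(\kappa-C\epsilon)n$. Since $\eta<\epsilon$, Lemma 4(ii) shows that whp this does not happen before time $n^{(\kappa-C\epsilon)n}$, with a larger $C$. This proves (a).

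**Converting one holdout.** By (2), whp all nodes have $J(y^i)\le1+o(1)$, and so $m(y^i)\le\kappa+o(1)$. We assume this below.

**Lemma 5.** *Suppose that $R$ is not constant, that all defectors lie in $Y$, and that $i$ is atypical. There is an event of probability at least $n^{-(\kappa+C\epsilon)n}$, determined by the clocks of $i$ and its neighbours over the next five time units, with the following effect. At the end, $i$ and all its typical neighbours cooperate, and its atypical neighbours have not switched.*

*Proof.* We list the required rings and ask that these clocks have no others. The latter requirement costs a factor $e^{-O(n)}$.

In unit 1, each typical defecting neighbour rings once with a mark above $1-\rho_0$, and so becomes a cooperator. This costs $e^{-O(n)}$. If $i$ cooperates, nothing more is needed, so suppose that it defects.

Call a hyperlink of $i$ *ordinary* if its other members are all typical. Let $w^*$ be the largest $w_j$ among the other members of ordinary hyperlinks, attained at $j^*$. Then $|w^*-w|\le\epsilon$. Put $\xi=n^{-3/4}$. An ordinary hyperlink is *usable* if each of its other members has $w_j<w^*-3\xi$ and lies in no other hyperlink of $i$. By (H2), (H3) and (H7), all but $3\epsilon n$ hyperlinks of $i$ are usable.

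List the other members of the usable hyperlinks $l$ in decreasing order of $r_{|l|}$. Let $h_1$ be the length of the shortest initial segment whose defection gives $\pi_i<w^*+\epsilon$. Define $h_2$ in the same way for $\pi_i<w^*-2\xi$. Both exist for small $\epsilon$, because defection of the whole list gives $\pi_i\le C\epsilon$.

Each defection lowers $\pi_i$ by at least $1/(Cn)$. A minimiser for $m(y^i)$, rounded and restricted to usable hyperlinks, brings $\pi_i$ down to at most $w+C\epsilon$. Among subsets of a given size, an initial segment lowers $\pi_i$ the most. Therefore

$$h_2\le(\kappa+C\epsilon)n,\qquad h_2-h_1\le C\epsilon n.$$

While $\pi_i\ge w^*-2\xi$, the best-paid member of every usable hyperlink is a defector. Each cooperator $j$ on the list then has $q_j\ge\xi/(\Delta Dn)\ge n^{-2}$. While $\pi_i\ge w^*+\epsilon$, it even has $q_j\ge\epsilon/(\Delta Dn)$. The remaining units are as follows.

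- In unit 2, the first $h_1$ nodes ring once each, with marks below $\epsilon/(\Delta Dn)$. All of them switch, whatever the order, because a proper subset of them lowers $\pi_i$ by no more than the first $h_1-1$ do.
- In unit 3, the next $h_2-h_1$ nodes ring once each, with marks below $n^{-2}$. All of them switch, for the same reason.
- In unit 4, node $i$ rings once, with a mark above $1-n^{-2}$. The node $j^*$ still cooperates and, by (H3), earns $w^*-O(1/n)>\pi_i+\xi$. The other defectors in its ordinary hyperlink earn at most $u+\epsilon$. So the best-paid member of that hyperlink cooperates, $q_i\ge n^{-2}$, and $i$ switches.
- In unit 5, we convert the typical defecting neighbours as in unit 1.

The total probability is at least $n^{-h_1-2(h_2-h_1)}e^{-O(n)}\ge n^{-(\kappa+C\epsilon)n}$. ∎

**Upper bound in (b).** Fix $\epsilon$ and start at time $n^2$. Call a cluster of (H3), together with its neighbours, a *patch*. The patches partition $Y$. By Lemma 4(i), defection can be copied only within a patch, so a patch without defectors stays that way.

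Apply Lemma 5 in turn to the $O(1)$ atypical nodes of a patch, keeping its other clocks silent. From any state, this clears the patch in a bounded time with probability $n^{-O(n)}$. There are at most $N$ patches, so the expected time to clear them all is $n^{O(n)}$. Markov's inequality gives (b).

**Upper bound in (c).** If $R$ were constant, then $a_g=1-r_g<0$ for all $g$, which is excluded in the holdout phase. So Lemma 5 applies. Moreover, $w_i-u_i\ge\min_gr_g-1>0$ for every node.

List the nodes with $u_i\ge w-4\epsilon$ in decreasing order of $u_i$. All of them are atypical. After time $n^2$, call a listed node *settled* from the first moment at which its predecessors are settled and it cooperates together with all its typical neighbours.

We claim that a settled node $i$ never defects again, and argue by induction along the list. While $i$ cooperates, a typical neighbour can start to defect only by copying another atypical node. By (H3), $i$ therefore has $O(1)$ defecting neighbours, and so $\pi_i\ge w_i-O(1/n)>u_i$. No predecessor of $i$ defects, so every defector earns at most $u_i$. Hence $i$ never copies a defector, as claimed.

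By Lemma 5, the first unsettled node settles within five time units with probability at least $n^{-(\kappa+C\epsilon)n}$, whatever the current state. The expected time to settle the whole list is at most $5Nn^{(\kappa+C\epsilon)n}$.

After that, every defector earns less than $w-4\epsilon$, so typical cooperators never switch. Whp the typical defectors disappear within a further time $n^2$. All nodes are then quiet. Each remaining defector switches at rate at least $\epsilon/(2\Delta)$ by Lemma 2, and is copied at total rate $O(1/n)$ by (H3). The expected number of defectors decays exponentially, and whp none remains after another time $n^2$.

Thus $T\le n^{(\kappa+C\epsilon)n}$ whp, with a larger $C$. Letting $\epsilon\to0$ and using (a) proves (c). ∎
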